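\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\LZ}{\mathcal{L}_{\mathcal{Z}}}
\newcommand{\RZ}{\mathcal{R}_{\mathcal{Z}}}
\newcommand{\TA}{T_{\mathcal{A}}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\textbf{An Elementary Proof of a Generalization Bound of Deep Neural
Networks for Dependent Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
Do, Nguyen and Ho stated a margin bound for feed-forward neural networks trained
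on one non-stationary $\phi$-mixing sequence. We give a direct, self-contained
proof, based on the Cauchy--Schwarz inequality, Markov's inequality and a union
bound over fixed finite sets of networks. We also show that the symmetrization
inequality in the original proof, which we do not need, is false for dependent
data.
\end{abstract}

\section{Introduction}

A generalization bound controls the test error of a predictor by its training
loss and a measure of its complexity. For deep neural networks and independent,
identically distributed (iid) data, this complexity can be measured by norms of
the weight matrices \citep{bft,grs}.

Data collected over time are rarely iid. The classical remedy is to cut a mixing
sequence into nearly independent blocks \citep{yu,mr08,km}, which reduces the
effective sample size. \citet{dnh} stated that the margin bound of \citet{bft}
holds with the full sample size, up to a logarithm, for non-stationary
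$\phi$-mixing data with $\phi(k)=\mathcal{O}(1/k)$. They first derive a
Rademacher bound from symmetrization and a bounded-differences theorem for
mixing sequences \citep{kr,mr10}. They then import from \citet{bft} the covering
numbers, the entropy integral, and a union bound over the norms of all layers.
Their symmetrization step is not valid for dependent data, and we know of no
other proof of their network bound.

In this paper, we prove that bound directly. Symmetrization is needed in the iid
proof because the covers of the network class depend on the sample. We choose
one cover that works for every input distribution of a given scale. It is then
enough to have a tail bound for the average of a single fixed function. This
removes the ghost sample, Rademacher complexity, the bounded-differences theorem
and the union bound over the scales of the layers. The proof has two lemmas and
quotes no result from learning theory or from the theory of mixing sequences.

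\section{Setting and main results}

\noindent\textbf{Setting:}
We use the setting of \citet{dnh}. The data are
$Z_i=(X_i,Y_i)\in\R^d\times\{1,\ldots,K\}$ for $1\le i\le n$, where $n,K\ge2$.
The law of $Z_i$ is $\Pbb_i$, the law of a test point is $\Pi$, and
$\mu_i=\|\Pbb_i-\Pi\|_{\mathrm{TV}}$. The inputs need not be bounded or have any
moments.

\begin{definition}
For $k\ge1$, the mixing coefficient $\phi(k)$ is the supremum of
$|\Pbb[A\mid B]-\Pbb[A]|$ over all $t$, all events $A$ determined by
$(Z_i)_{i\ge t+k}$, and all events $B$ of positive probability determined by
$(Z_i)_{i\le t}$. We set $\phi(0)=1$.
\end{definition}

We write the assumption $\phi(k)=\mathcal{O}(1/k)$ in the form
\begin{equation}\label{eq:mix}
\phi(k)\le a/(k+1)\qquad(k\ge0).
\end{equation}
Constants $C,C_1,C_2$ depend only on $a$, and $C$ may change from line to line.

A network is a map $F(x)=\sigma_L(A_L\cdots\sigma_1(A_1x)\cdots)$ from $\R^d$ to
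$\R^K$. Each $A_i$ has at most $W$ rows and columns, so $W\ge2$. Each
$\sigma_i:\R\to\R$ is $p_i$-Lipschitz, vanishes at $0$ and acts coordinatewise.
Let $\|A\|_S$ be the spectral norm of $A$ and $\|A^T\|_{2,1}$ the sum of the
Euclidean norms of its rows. The complexity of $F$ is
\[
\TA=\Big(\prod_{i=1}^Lp_i\|A_i\|_S\Big)
\Big(\sum_{i=1}^L\big(\|A_i^T\|_{2,1}/\|A_i\|_S\big)^{2/3}\Big)^{3/2}.
\]
With the margin $\Mcal(v,y)=v_y-\max_{j\ne y}v_j$ and the ramp loss
$\ell_\gamma(u)=\min\{1,(1+u/\gamma)^+\}$, the empirical loss is
$\LZ(F)=\frac1n\sum_i\ell_\gamma(-\Mcal(F(X_i),Y_i))$.

We write $\|\cdot\|$ for the Euclidean norm and $\E_t$ for expectation given
$Z_1,\ldots,Z_t$, with $\E_t=\E$ for $t\le0$. For a measure $Q$, we put
$Qh=\int h\,dQ$ and $\|h\|_Q=(Q\|h\|^2)^{1/2}$.

\medskip
\noindent\textbf{Main results:}
We begin with the tail bound for one function. It uses a sequence of measures
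that leads from the empirical law to the mean law $P=\frac1n\sum_i\Pbb_i$.

\begin{definition}
For $j\ge0$, let $t_j(i)=2^j(\lfloor i/2^j\rfloor-1)+1$. Using regular
conditional laws, define the random probability measure $Q_j$ by
\[
Q_jh=\frac1n\sum_{i=1}^n\E_{t_j(i)}h(Z_i).
\]
Let $Q$ be the probability measure proportional to $P+\sum_{j\ge0}2^{-j/4}Q_j$.
\end{definition}

Thus $Q_j$ predicts each observation from about $2^j$ steps earlier. The measure
$Q_0$ is the empirical law, and $Q_j=P$ once $2^j>n$. The weights sum to less
than $8$, so
\begin{equation}\label{eq:dom}
P\le8Q,\qquad Q_j\le8\cdot2^{j/4}Q.
\end{equation}

\begin{theorem}\label{thm:one}
Assume \eqref{eq:mix}. There is $C_1\ge1$ such that, for each bounded measurable
$h$, each $s>0$ and each $\lambda\ge\log2$, the following implication holds with
probability at least $1-e^{-\lambda}$:
\[
\|h\|_Q\le s\quad\Longrightarrow\quad
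\sup_{j\ge0}|Q_jh-Ph|\le C_1s\sqrt{\lambda/n}.
\]
\end{theorem}

From this we obtain the bound for neural networks.

\begin{theorem}\label{thm:net}
Assume \eqref{eq:mix}, let $\delta\in(0,1)$ and put
$B=(\sum_i\|X_i\|^2)^{1/2}$. With probability at least $1-\delta$, every
$\gamma>0$ and every network $F$ satisfy
\begin{multline*}
\Pbb_{(X,Y)\sim\Pi}\Big\{\arg\max_j[F(X)]_j\ne Y\Big\}
\le\LZ(F)+\frac1n\sum_{i=1}^n\mu_i\\
+C\log n\left(\frac{B\,\TA\sqrt{\log W}}{n\gamma}
+\sqrt{\frac{\log(2/\delta)}{n}}\right).
\end{multline*}
\end{theorem}

\begin{Remark}
If $\mu_i=\mathcal{O}(1/\sqrt i)$, then
$\frac1n\sum_i\mu_i=\mathcal{O}(1/\sqrt n)$, and we recover Theorem~2 of
\citet{dnh} in full. Their $\tilde{\mathcal{O}}$ is a single factor $\log n$
here, and their $\log W$ becomes $\sqrt{\log W}$. The constant is uniform in the
depth, the weights, the activations and the margin. Standard blocking does not
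give this rate. Its error $(n/m)\phi(m)$ forces a block length $m$ of order
$\sqrt n$, which leads to $n^{-1/4}$.
\end{Remark}

For completeness, we settle the intermediate result of \citet[Theorem~1]{dnh},
although we do not use it. For a class $\mathcal{F}$ of $[0,1]$-valued loss
functions and $\Delta=1+2\sum_{k=1}^n\phi(k)$, it asserts that, with probability
at least $1-\delta$,
\begin{equation}\label{eq:rad}
\Pi f\le Q_0f+2\RZ+\frac1n\sum_{i=1}^n\mu_i
+3\Delta\sqrt{\frac{\log(2/\delta)}{2n}}\qquad\text{for all }f\in\mathcal{F}.
\end{equation}
Their printed definition is $\RZ=\E_\theta\sup_f\sum_i\theta_if(Z_i)$, where the
$\theta_i$ are independent uniform signs. Their proofs, and their application to
networks, use the usual definition, which has an extra factor $1/n$.

\begin{proposition}\label{prop:rad}
With the printed definition of $\RZ$, assertion \eqref{eq:rad} is true. With the
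factor $1/n$, it is false, even if all $\mu_i=0$ and $\phi(k)=0$ for $k\ge2$.
\end{proposition}

\section{Proofs of main theorems}

\subsection{Proof of Theorem \ref{thm:one}}

We show that each $Q_jh-Q_{j+1}h$ is a sum of martingale differences, with a
size that decays geometrically in $j$. Dyadic martingale decompositions of this
kind appear in \citet{pu} and \citet{puw}. Write $h_i=h(Z_i)$ and
$\xi_i=h_i-\E h_i$.

\begin{lemma}\label{lem:block}
Let $I$ consist of at most $m$ consecutive indices, each at least $t+m-1$, and
let $S=\sum_{i\in I}\xi_i$. Then, almost surely,
\[
(\E_tS)^2\le\frac{C}{\sqrt m}\sum_{i\in I}(\E_th_i^2+\E h_i^2).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $(Z_i)_{i\ge t+k}$ and $\nu'$ its law given
$Z_1,\ldots,Z_t$. The measure $|\nu'-\nu|$ is at most $\nu'+\nu$, and almost
surely its mass is at most $2\phi(k)$. For a bounded, centered function $U$ of
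$(Z_i)_{i\ge t+k}$, Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:cs}
(\E_tU)^2\le2\phi(k)\,(\E_tU^2+\E U^2).
\end{equation}
(This is the argument behind the covariance inequality of \citealp{ibr}.)

Put $v_i=\E_t\xi_i^2+\E\xi_i^2$. For $i\le l$ in $I$, inequality \eqref{eq:cs}
at time $i$ gives $\E_t[(\E_i\xi_l)^2]\le2\phi(l-i)v_l$. Hence
\[
|\E_t[\xi_i\xi_l]|=|\E_t[\xi_i\,\E_i\xi_l]|
\le\sqrt{2\phi(l-i)v_iv_l}\le\sqrt{\phi(l-i)}\,(v_i+v_l).
\]
Since $\sum_{k<m}\sqrt{\phi(k)}\le2\sqrt{am}$, summing gives
$\E_tS^2\le C\sqrt m\sum_{i\in I}v_i$. The same bound holds for $\E S^2$,
because $\E v_i\le2v_i$. Now apply \eqref{eq:cs} to $U=S$ with $k=m-1$, and use
$\phi(m-1)\le a/m$ and $v_i\le3(\E_th_i^2+\E h_i^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Fix $j$ and let $m=2^j$. Put $\tau_q=2mq+1$ and, for $q\ge0$,
\[
I_q=\{1\le i\le n:\lfloor i/(2m)\rfloor=q\},\qquad
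U_q=\sum_{i\in I_q}\E_{t_j(i)}\xi_i,\qquad D_q=U_q-\E_{\tau_{q-1}}U_q.
\]
For $i\in I_q$ we have $t_{j+1}(i)=\tau_{q-1}\le t_j(i)\le\tau_q$. So the $D_q$
are martingale differences along the times $\tau_q$, and their sum is
$M=n(Q_jh-Q_{j+1}h)$.

The set $I_q$ splits into two runs of at most $m$ indices. On each run, $t_j(i)$
is constant and $i\ge t_j(i)+m-1$. Lemma~\ref{lem:block} gives
$U_q^2\le Cm^{-1/2}\sum_{i\in I_q}(\E_{t_j(i)}h_i^2+\E h_i^2)$. By
\eqref{eq:dom},
\begin{align}
V:=\sum_q(D_q^2+\E_{\tau_{q-1}}D_q^2)
&\le\sum_q(2U_q^2+3\E_{\tau_{q-1}}U_q^2)\notag\\
&\le Cn2^{-j/2}(Q_j+Q_{j+1}+P)h^2\le Cn2^{-j/4}\|h\|_Q^2.\label{eq:var}
\end{align}

Next we reprove an inequality of \citet{bt}. For every real $u$,
\[
e^{u-u^2/2}\le(1-u+u^2/2)^{-1}\le1+u+u^2/2.
\]
Thus
$\E_{\tau_{q-1}}e^{\alpha D_q-\alpha^2D_q^2/2}
\le\exp(\alpha^2\E_{\tau_{q-1}}D_q^2/2)$ for real $\alpha$, and so
$\E e^{\alpha M-\alpha^2V/2}\le1$. For $v,\rho>0$, Markov's inequality with
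$\alpha=\pm\sqrt{2\rho/v}$ gives
\[
\Pbb\big\{|M|>\sqrt{2v\rho},\ V\le v\big\}\le2e^{-\rho}.
\]

Take $v=Cn2^{-j/4}s^2$, as in \eqref{eq:var}, and $\rho=\lambda+j+2$. Outside an
event of probability at most $\sum_j2e^{-\lambda-j-2}\le e^{-\lambda}$, the
condition $\|h\|_Q\le s$ implies
\[
\sum_{j\ge0}|Q_jh-Q_{j+1}h|
\le Cs\sum_{j\ge0}2^{-j/8}\sqrt{(\lambda+j+2)/n}\le C_1s\sqrt{\lambda/n}.
\]
This proves the theorem, since $Q_j=P$ for large $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:net}}

Call a network \emph{normalized} if $p_i=\|A_i\|_S=1$ for all $i$. It suffices
to treat normalized networks. Indeed, let $\pi_i=\prod_{l\le i}p_l\|A_l\|_S$. If
$\pi_L=0$, then $F=0$ and $\LZ(F)=1$. Otherwise replace $A_i$ by $A_i/\|A_i\|_S$,
replace $\sigma_i(u)$ by $\sigma_i(\pi_iu/p_i)/\pi_i$, and replace $\gamma$ by
$\gamma/\pi_L$. This divides $F$ by $\pi_L$ and preserves the predictions, the
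losses and $\TA/\gamma$. A normalized network has $\TA\ge1$ and
$\|F(x)\|\le\|x\|$.

The next lemma adapts the layer-by-layer cover of \citet{bft}, which rests on
Maurey's sampling argument \citep{pisier}. We keep their allocation of accuracy
to the layers, and we round their sample-dependent weights so that the cover no
longer depends on the measure. Activations are approximated by broken lines, as
in \citet{kt}. Replacing rescaled activations by members of a finite set is also
a step in \citet{shamir}, and \citet{dg} use related randomized descriptions of
networks.

\begin{lemma}\label{lem:cover}
Fix $r\in[1/n,1]$. For all integers $t,m\ge1$ there is a finite set $\Ncal(t,m)$
of networks, with $\Ncal(t,1)=\{0\}$ and
\[
\log|\Ncal(t,m)|\le Ct^2(m^2+m\log n)\log W,
\]
that has the following property. For every probability measure $\nu$ on the unit
ball with $\|x\|_\nu\le r$, and every normalized $F$ with $\TA\le t$, some
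$G\in\Ncal(t,m)$ satisfies $\|F-G\|_\nu\le e^5r/m$.
\end{lemma}

\begin{proof}
The case $m=1$ is clear. Pad all matrices with zeros to size $W\times W$; the
extra output coordinates are discarded at the end. Let $c,k$ be positive
integers.

\emph{Matrices.} Let $\mathcal{D}$ consist of $0$ and the $2W^3$ matrices
$\pm e_je_l^T/\omega$, where $j,l\le W$ and $\omega\in\{1/W,2/W,\ldots,1\}$. Let
$\mathcal{D}(c,k)$ be the set of averages of $(ck)^2$ elements of $c\mathcal{D}$.
We claim that if $\|A^T\|_{2,1}\le c/2$ and $u\in L^2(\nu;\R^W)$, then some
$\tilde A\in\mathcal{D}(c,k)$ satisfies
\begin{equation}\label{eq:matrix}
\|(\tilde A-A)u\|_\nu\le\|u\|_\nu/k.
\end{equation}
We may assume $\|u\|_\nu=1$. Round each coordinate norm $\|u_l\|_\nu$ up to a
positive multiple $\omega_l$ of $1/W$. Then $\|\omega\|\le2$, so
$\sum_{j,l}|A_{jl}|\omega_l\le c$. Let the random matrix $H$ equal
$c\operatorname{sign}(A_{jl})e_je_l^T/\omega_l$ with probability
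$|A_{jl}|\omega_l/c$, and $0$ with the remaining probability. Then $\E H=A$ and
$\|Hu\|_\nu\le c$. The average $\tilde A$ of $(ck)^2$ independent copies of $H$
has $\E\|(\tilde A-A)u\|_\nu^2\le1/k^2$, which proves the claim.

\emph{Activations.} Let $\kappa=r/\sqrt W$ and $z_l=\kappa((1+1/k)^l-1)$. The
gaps $z_{l+1}-z_l=(z_l+\kappa)/k$ increase, and $z_N\ge1$ for some
$N\le Ck\log n\log W$. Let $\Sigma(k)$ consist of the $4^N$ continuous functions
that vanish at $0$, have slope $\pm1$ between consecutive points of
$\{\pm z_l:0\le l\le N\}$, and are constant beyond $\pm z_N$. Given a
$1$-Lipschitz $\sigma$ with $\sigma(0)=0$, build $\tilde\sigma\in\Sigma(k)$
outward from $0$. At each knot, go down if $\tilde\sigma\ge\sigma$ there, and go
up otherwise. The error then moves monotonically towards zero, and possibly past
it, by at most twice the gap. By induction it never exceeds twice the current
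gap, so $|\tilde\sigma(z)-\sigma(z)|\le2(|z|+\kappa)/k$ on $[-1,1]$. Hence
\begin{equation}\label{eq:act}
\|\tilde\sigma(v)-\sigma(v)\|\le2(\|v\|+r)/k\qquad(v\in\R^W,\ \|v\|\le1).
\end{equation}

\emph{Networks.} Let $\Ncal(t,m)$ consist of the networks, of any depth, with
matrices $\tilde A_i\in\mathcal{D}(c_i,k_i)$ and activations
$\tilde\sigma_i\in\Sigma(k_i)$, where
\begin{equation}\label{eq:budget}
\sum_i(c_ik_i)^2\le36t^2m^2,\qquad\sum_ik_i\le2t^2m.
\end{equation}
The list $(c_1,k_1,c_2,k_2,\ldots)$ of positive integers has sum at most
$72t^2m^2$, so there are at most $2^{72t^2m^2}$ lists. Each list allows at most
$(2W^3+1)^{36t^2m^2}$ choices of matrices and $\exp(Ct^2m\log n\log W)$ choices
of activations. This gives the size bound.

Given $F$, put $b_i=\|A_i^T\|_{2,1}\ge1$ and
$\beta=\sum_ib_i^{2/3}\le t^{2/3}$. Choose $c_i=\lceil2b_i\rceil\le3b_i$ and
$k_i=\lceil m\beta b_i^{-2/3}\rceil\le2m\beta b_i^{-2/3}$. The two sums in
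\eqref{eq:budget} are at most $36m^2\beta^3$ and $2m\beta^2$, so
\eqref{eq:budget} holds. Also $\sum_i1/k_i\le1/m$.

Let $F^i$ be the output of the first $i$ layers of $F$, and let
$F^0(x)=G^0(x)=x$. Successively, choose $\tilde A_i$ by \eqref{eq:matrix} with
$u=G^{i-1}$, choose $\tilde\sigma_i$ by \eqref{eq:act}, and set
$G^i=\tilde\sigma_i(\tilde A_iG^{i-1})$. Since $\tilde\sigma_i$ and $A_i$ are
$1$-Lipschitz and $\|A_iF^{i-1}(x)\|\le\|x\|$, the errors
$\varepsilon_i=\|F^i-G^i\|_\nu$ satisfy
\begin{align*}
\varepsilon_i&\le\|(\tilde A_i-A_i)G^{i-1}\|_\nu+\varepsilon_{i-1}
+\|(\tilde\sigma_i-\sigma_i)(A_iF^{i-1})\|_\nu\\
&\le(r+\varepsilon_{i-1})/k_i+\varepsilon_{i-1}+4r/k_i.
\end{align*}
Therefore $r+\varepsilon_i\le(1+5/k_i)(r+\varepsilon_{i-1})$, and
$\varepsilon_L\le r(e^{5/m}-1)\le e^5r/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
\emph{Step 1: truncation.} Let $\eta=2C_1\sqrt{\log(2/\delta)/n}$. Then
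$\eta\ge1/\sqrt n$, and the theorem is trivial unless $\eta\le1/2$. It is also
immediate if $P\{x\ne0\}\le\eta$. In that case Theorem~\ref{thm:one} gives
$Q_0\{x\ne0\}\le2\eta$ with probability at least $1-\delta/2$, and then
$\LZ(F)\ge1-2\eta$ because $F(0)=0$.

Otherwise, by continuity, there is a deterministic $R>0$ such that
$w(x)=\min\{\|x\|^2/R^2,1\}$ has $Pw=\eta$. Dividing the inputs by $R$ and
multiplying $A_1$ by $R$ leaves the theorem unchanged. We do this before
normalizing the networks, and so assume $R=1$. By Theorem~\ref{thm:one} with
$s=1$, with probability at least $1-\delta/2$ we have $|Q_jw-\eta|\le\eta/2$ for
all $j$. Put $\bar x=x\mathbf{1}\{\|x\|\le1\}$ and $r=\sqrt{2\eta}$. On this
event,
\begin{equation}\label{eq:trunc}
\|\bar x\|_Q\le r,\qquad Q_0\{\|x\|>1\}\le2\eta,\qquad r\le2B/\sqrt n,
\end{equation}
where the last inequality follows from $B^2/n\ge Q_0w\ge\eta/2$.

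Define $f_{G,\gamma}(x,y)=\ell_\gamma(-\Mcal(G(\bar x),y))\in[0,1]$. Then
$f_{0,\gamma}\equiv1$ and
\begin{equation}\label{eq:lip}
|f_{G,\gamma}-f_{G',\gamma}|\le2\|G(\bar x)-G'(\bar x)\|/\gamma.
\end{equation}

\emph{Step 2: one union bound.} Take the sets of Lemma~\ref{lem:cover} for the
deterministic number $r$. Let $J=\lceil\log_2n\rceil$ and
$\Gamma=\{1/n,2/n,\ldots,n\}$. For all integers $t\ge1$ and $1\le j\le J$, all
$\gamma\in\Gamma$, and all $G\in\Ncal(t,2^j)$ and $G'\in\Ncal(t,2^{j-1})$, apply
Theorem~\ref{thm:one} to $h=f_{G,\gamma}-f_{G',\gamma}$ with
\[
s_j=\min\Big\{1,\frac{6e^5r}{\gamma2^j}\Big\},\qquad
\lambda_{t,j}=C_2t^2(4^j+2^j\log n)\log W+\log(2/\delta).
\]
If $C_2$ is large enough, the size bound in Lemma~\ref{lem:cover} and
$|\Gamma|=n^2$ show that the failure probabilities for given $t,j$ sum to at
most $2^{-t-j}\delta/2$. So, with probability at least $1-\delta$, all these
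implications hold together with \eqref{eq:trunc}. Fix such a sample.

\emph{Step 3: chaining} \citep{dudley}. Let $F$ be normalized,
$t=\lceil\TA\rceil\le2\TA$ and $\gamma\in\Gamma$. Apply Lemma~\ref{lem:cover} to
the law of $\bar x$ under $Q$. It gives $G_j\in\Ncal(t,2^j)$ with $G_0=0$ and
$\|F(\bar x)-G_j(\bar x)\|_Q\le e^5r2^{-j}$. The $G_j$ depend on the sample, but
Step~2 covers every possible choice. Write $f_j=f_{G_j,\gamma}$. By
\eqref{eq:lip}, $\|f_j-f_{j-1}\|_Q\le s_j$. We telescope from the constant $f_0$
and bound the remainder by \eqref{eq:dom}:
\begin{align}
(P-Q_0)f_{F,\gamma}
&\le16\|f_{F,\gamma}-f_J\|_Q+\sum_{j=1}^JC_1s_j\sqrt{\lambda_{t,j}/n}\notag\\
&\le\frac{Cr}{\gamma n}+\sum_{j=1}^J\left[
\frac{Crt\sqrt{\log W}}{\gamma\sqrt n}\Big(1+\sqrt{2^{-j}\log n}\Big)+\eta
\right]\notag\\
&\le C\log n\left(\frac{r\,\TA\sqrt{\log W}}{\gamma\sqrt n}+\eta\right).
\label{eq:chain}
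\end{align}
The bound \eqref{eq:chain} also holds for $\gamma<1/n$, where its right side
exceeds $1$. It holds for $\gamma>n$ too, because then
$1-2/n\le f_{F,\gamma}\le1$.

Now take any $\gamma>0$. If $\gamma\in[1/n,n]$, round it down to
$\gamma'\in\Gamma$; otherwise let $\gamma'=\gamma$. Then
$\gamma/2\le\gamma'\le\gamma$, and \eqref{eq:chain} holds for $\gamma'$. The
function $f=f_{F,\gamma'}$ equals $1$ wherever $F$ misclassifies. The ramp loss
is nondecreasing in $\gamma$, so \eqref{eq:trunc} gives $Q_0f\le\LZ(F)+2\eta$.
The test error is therefore at most
\[
\Pi f\le Pf+\frac1n\sum_i\mu_i
\le\LZ(F)+2\eta+(P-Q_0)f+\frac1n\sum_i\mu_i.
\]
Substituting \eqref{eq:chain} and $r\le2B/\sqrt n$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rad}}

\emph{With the factor $1/n$.} Let $U_1,U_2,\ldots$ be iid uniform on $[0,1]$.
Put $X_{2k-1}=X_{2k}=U_k$ and $Y_i=1$, and let $\Pi$ be the common law of the
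$Z_i$. Then $\mu_i=0$, $\phi(k)=0$ for $k\ge2$, and $\Delta\le3$. Consider the
classifiers that predict $1$ on a finite set and $2$ elsewhere, with the
zero-one loss. Every loss function has $\Pi f=1$, and some loss function has
$Q_0f=0$. For even $n$, almost surely
\[
\RZ=\frac1n\sum_{k=1}^{n/2}\E(\theta_{2k-1}+\theta_{2k})^+=\frac14.
\]
So \eqref{eq:rad} would give $1\le\frac12+9\sqrt{\log(2/\delta)/(2n)}$. It
therefore fails almost surely for even $n>162\log(2/\delta)$.

\emph{Without the factor $1/n$.} Let $u$ be the $\Pi$-essential supremum of
$\mathcal{F}$, realized as the pointwise supremum of a countable subclass. For
$f\in\mathcal{F}$ and any $i$, Jensen's inequality over the other signs gives
\[
\RZ=\E_\theta\sup_{g\in\mathcal{F}}\sum_k\theta_k(g-f)(Z_k)
\ge\E_{\theta_i}\sup_{g\in\mathcal{F}}\theta_i(g-f)(Z_i)\ge\tfrac12(u-f)(Z_i).
\]
Hence $\Pi f\le\Pi u\le Q_0f+2\RZ+\frac1n\sum_i\mu_i+(P-Q_0)u$. Each
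$\E_tu(Z_{t+k})$ is within $\phi(k)$ of its mean. So, given the past, each
increment of the martingale $\E_t\sum_iu(Z_i)$ lies in an interval of length
$\Delta$. The Azuma--Hoeffding inequality gives
$\Pbb\{(P-Q_0)u>\epsilon\}\le e^{-2n\epsilon^2/\Delta^2}$, and \eqref{eq:rad}
follows. \qed

\begin{Remark}
The faulty step is Lemma~1 of \citet{dnh}. Its proof exchanges single
observations between the sample and an independent copy. For dependent data,
this changes their joint law. The same example contradicts the Rademacher bound
in \citet[Theorem~5]{lauer}, whose two complexity terms sum to $3/4$ here, so
that bound cannot serve as a substitute.
\end{Remark}

\section{Discussion and conclusion}

We have proved the network bound of \citet{dnh} under its original assumptions
and with a single logarithm in $n$. The two parts of the proof are independent.
Mixing enters only through Lemma~\ref{lem:block}, and the layers of the network
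are analyzed only in Lemma~\ref{lem:cover}. To treat another architecture, one
would need a new version of the second lemma. We have not tracked the numerical
constants, and we do not know whether the factor $\log n$ is necessary.

\end{document}
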